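\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Limiting spherical integrals in infinite codimension]{A rearrangement theorem for limiting spherical integrals in infinite codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

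\begin{abstract}
Let $A$ be a closed affine subspace of $\ell^2$. When $A$ has finite codimension, theorems of Peterson--Sengupta and Alam express the Gaussian Radon transform at $A$ of a bounded continuous function of finitely many coordinates as a limit of integrals over slices of $S^{n-1}(\sqrt n)$. We determine what remains of this in infinite codimension. The $n$th sphere is cut by the first $\gamma_n$ equations of an orthonormal system defining $A$, where $\gamma_n$ is nondecreasing, unbounded and $o(n)$. However slowly $\gamma_n$ grows, the limit formula holds for every such system if and only if the finitely supported points of $A$ are dense in $A$. We also find all probability measures that occur as subsequential limits, and show that the rearrangements of a single system produce them all. When $A$ is linear, they are the centered Gaussian measures whose covariance lies between two explicit projections, and each is the limit of a whole sequence of slices. Under the density condition, continuity of the integrand can be dropped for all systems exactly when the limiting marginal has full support.
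\end{abstract}

\maketitle

\section{Introduction}

It has been known since the time of Maxwell and Boltzmann that a few coordinates of a random point of $S^{n-1}(\sqrt n)$ are nearly Gaussian when $n$ is large. Diaconis and Freedman \cite{DF} discuss the history of this fact. Sengupta \cite{S} found a version of it for spheres cut by a hyperplane of $\ell^2$. The limit is then a Gaussian measure attached to the hyperplane, and integration against this measure is the Gaussian Radon transform.

Peterson and Sengupta passed from hyperplanes to affine subspaces of finite codimension, first for bounded Borel functions \cite{PS} and then for a wider class of functions \cite{PS2}. Their theorem in \cite{PS} is stated for a limiting marginal of full support. Alam \cite{A} used spheres of hyperfinite dimension to treat bounded continuous functions without that hypothesis.

All of these results assume finite codimension. The Gaussian measure in the limit does not need this assumption: Holmes and Sengupta \cite[Theorem 2.1]{HS} construct it for every closed affine subspace. It is therefore natural to let the number of equations increase with the dimension of the sphere, and to expect the same limit if the increase is slow enough. We show that no rate of increase is slow enough to work in general. The limit can depend on the order in which the equations are listed, much as the sum of a conditionally convergent series depends on the order of its terms, and we find the exact range of this dependence.

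\subsection{Notation and definitions}
We regard $\R^n\subset c_{00}\subset\ell^2\subset\R^{\N}$, where $c_{00}$ is the space of finitely supported real sequences, with standard basis $e_1,e_2,\dots$. The truncation of a sequence $x$ to its first $n$ coordinates is written $x_{(n)}$ or $\pi_n(x)$. A function on $\R^k$ is viewed as a function on $\R^\N$ through $\pi_k$. We write $v\otimes v$ for the operator $x\mapsto\inp{x}{v}v$.

For a nonempty closed affine subspace $L\subset\ell^2$, let $\theta(L)$ be its point nearest to the origin, and let $P_L$ be the orthogonal projection onto its direction space $L-L$. For $m\in\R^\N$ and a bounded positive operator $C$ on $\ell^2$, let $\mu_{m,C}$ be the Gaussian measure on $\R^\N$ with mean $m$ and covariances $\inp{Ce_i}{e_j}$. Put $\mu_L=\mu_{\theta(L),P_L}$. The Gaussian Radon transform of $f$ at $L$ is $\int f\,d\mu_L$.

Unless we say otherwise, $A$ is a nonempty closed affine subspace of $\ell^2$ of infinite codimension, and
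\[
a=\theta(A),\qquad H=A-a,\qquad K=H^\perp,\qquad D=H\cap c_{00},\qquad H_0=\overline D .
\]
The sets $A\cap\R^n$ may all be empty or reduce to one point, so we impose the equations of $A$ gradually. A \emph{frame} is an ordered orthonormal basis $u^{(1)},u^{(2)},\dots$ of $K$. A \emph{schedule} is a nondecreasing sequence of nonnegative integers $\gamma_n=\gamma(n)$ with $\gamma_n\to\infty$ and $\gamma_n/n\to0$. Given a frame and a schedule, put $p_i=\inp{a}{u^{(i)}}$ and
\begin{align*}
A_n&=\{x\in\R^n:\inp{x}{u^{(i)}}=p_i\text{ for all }i\le\gamma_n\},\\
S_{A_n}&=S^{n-1}(\sqrt n)\cap A_n .
\end{align*}
When $S_{A_n}$ is nonempty, it is a sphere with center $\theta_n$ and radius $r_n\sqrt n$, where
\[
\theta_n=\theta(A_n),\qquad r_n=\bigl(1-\norm{\theta_n}^2/n\bigr)^{1/2}.
\]
Its uniform probability measure is denoted by $\bar\sigma_n$. The condition $\gamma_n=o(n)$ keeps the normalization correct. For instance, if $a=0$, $u^{(i)}=e_{2i}$ and $\gamma_n\le n/2$, then $x_1$ has variance $n/(n-\gamma_n)$ under $\bar\sigma_n$.

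For a probability measure $\nu$ on $\R^\N$, we write $\bar\sigma_n\to\nu$ if the slices are eventually nonempty and
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\int_{S_{A_n}}f\,d\bar\sigma_n=\int f\,d\nu
\end{equation}
for every $k$ and every bounded continuous $f\colon\R^k\to\R$. Subsequential limits are defined in the same way.

\subsection{Description of key results}
Our starting point is \cite[Theorem 4.3]{A}.

\begin{theorem}[Alam]\label{thm:alam}
If $A$ has finite codimension and $A_n=A\cap\R^n$, then $\bar\sigma_n\to\mu_A$.
\end{theorem}

In infinite codimension, the single measure $\mu_A$ is replaced by a family.

\begin{definition}
Let $\cP(A)$ be the set of pairs $(m,C)$ in which $C$ is a self-adjoint operator with
\begin{equation}\label{eq:interval}
P_{H_0}\le C\le P_H
\end{equation}
and $m\in\R^\N$ is as follows.
\begin{enumerate}[(i)]
\item If there is a point $z\in A\cap c_{00}$, then $m=z-Cz$.
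\item If $A\cap c_{00}=\emptyset$, then $m$ is any sequence with $\sum_j m_jd_j=0$ for all $d\in D$.
\end{enumerate}
\end{definition}

In case (i) we have $A\cap c_{00}=z+D$. Since \eqref{eq:interval} makes $C$ the identity on $D$, the choice of $z$ does not matter. In both cases $(a,P_H)\in\cP(A)$.

\begin{theorem}\label{thm:main}
Let $A\subset\ell^2$ be a nonempty closed affine subspace of infinite codimension.
\begin{enumerate}[(a)]
\item For every frame and every schedule, each subsequential limit of $(\bar\sigma_n)$ has the form $\mu_{m,r^2C}$ with $(m,C)\in\cP(A)$ and $r\in[0,1]$. One can take $r=1$ if $r_n\to1$, and $r_n\to1$ always holds when $A\cap c_{00}\ne\emptyset$.
\item There is a frame, depending only on $A$, with the following property. For every schedule and every $(m,C)\in\cP(A)$, some rearrangement of the frame gives
\[
r_n\to1\qquad\text{and}\qquad\bar\sigma_n\to\mu_{m,C}.
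\]
\item Suppose $A\cap c_{00}=\emptyset$. For every schedule, every $(m,C)\in\cP(A)$ and every $r\in[0,1]$, some rearrangement of the same frame has $\mu_{m,r^2C}$ as a subsequential limit.
\end{enumerate}
\end{theorem}

Two examples show how large $\cP(A)$ can be. First, identify $\ell^2$ with $L^2$ of the circle through the trigonometric basis, and let $A=H$ consist of the functions vanishing on a given proper arc. Then $D=\{0\}$, so every centered Gaussian measure with covariance $0\le C\le P_H$ is a limit. Second, let $A=\{a\}$ with $a\notin c_{00}$, so that $\mu_A=\delta_a$. Then one orthonormal basis of $\ell^2$ can be rearranged to make the slices converge to $\delta_m$, for any prescribed real sequence $m$.

The next theorem gives the exact range of validity of Theorem \ref{thm:alam} in this setting, and of its version for Borel functions.

\begin{theorem}\label{thm:criterion}
Let $A$ be as in Theorem \ref{thm:main}, and fix any schedule.
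\begin{enumerate}[(a)]
\item We have $\bar\sigma_n\to\mu_A$ for every frame if and only if $A\cap c_{00}$ is dense in $A$.
\item Suppose $A\cap c_{00}$ is dense in $A$, and fix $k$. Then \eqref{eq:limit} holds with $\nu=\mu_A$ for every frame and every bounded Borel $f\colon\R^k\to\R$ if and only if the marginal of $\mu_A$ on $\R^k$ has full support.
\end{enumerate}
\end{theorem}

Neither obstruction is present in finite codimension (Remark \ref{rem:finite}). The proof proceeds in the following steps.
\begin{enumerate}[(i)]
\item In Section \ref{sec:small} we reduce the problem to the behavior of $\theta_n$ and $P_{A_n}$. This gives Theorem \ref{thm:main}(a) and the positive statements. One of them is a condition on the tails of the frame, whose constant is shown to be sharp by an explicit example.
\item In Section \ref{sec:frame} we build a frame whose equations, after truncation, imitate many equations that are false on $A$. Each imitation is only guaranteed up to some finite dimension, and we show how to order the frame so that it is replaced in time.
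\item In Section \ref{sec:prescribe} we choose the equations to be imitated. Many weak equations produce the covariance, and one more moves the mean.
\end{enumerate}

Some ingredients have precedents in operator theory. Seidman \cite{Se} showed that least-squares solutions of truncated linear problems can diverge, and a density condition on the kernel appears in the study of that method by Du and Du \cite{DD}. The fact that positive contractions are weak limits of projections goes back to the dilation argument of Halmos \cite{Ha}; Lemma \ref{lem:cov} is a constrained form of it. Owhadi and Scovel \cite[Theorem 3.1]{OS} prove convergence of conditional covariances for truncations adapted to the splitting $H\oplus K$, whereas our truncations are fixed in advance. We know of no earlier description of the limits of spherical slices in infinite codimension. The proofs use only elementary Hilbert space theory and probability. The facts we need about affine subspaces are collected in Appendix \ref{app}.

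\section{Integrating over slices of small codimension}\label{sec:small}

In this section we restrict the possible limits and give conditions under which the limit is $\mu_A$. The first lemma adapts the classical arguments for the full sphere (see \cite{DF}).

\begin{lemma}\label{lem:sphere}
For $n$ in an infinite subset of $\N$, let $A_n\subset\R^n$ be any affine subspaces with $S_{A_n}\neq\emptyset$. Suppose that $(\dim A_n)/n\to1$, that $r_n\to r$, and that $P_{A_n}\to C$ weakly.
\begin{enumerate}[(a)]
\item The measures $\bar\sigma_n$ converge to a probability measure if and only if $\theta_n$ converges coordinatewise to some $m\in\R^\N$. The limit is then $\mu_{m,r^2C}$.
\item Suppose this happens with $r=1$. Let $E$ be the support of the marginal of $\mu_{m,C}$ on $\R^k$. If $\pi_k(A_n)=E$ for all large $n$, then \eqref{eq:limit} holds with $\nu=\mu_{m,C}$ for all bounded Borel $f\colon\R^k\to\R$.
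\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_n=\dim A_n$ and let $\xi_n$ be a standard Gaussian vector in $\R^n$. Then
\[
X_n=\theta_n+r_n\frac{\sqrt n}{\norm{P_{A_n}\xi_n}}\,P_{A_n}\xi_n
\]
has law $\bar\sigma_n$. The variable $\norm{P_{A_n}\xi_n}^2$ is chi-square with $d_n$ degrees of freedom, so the fraction tends to $1$ in probability. The vector $P_{A_n}\xi_n$ is centered Gaussian with covariance $P_{A_n}$. Hence $X_n-\theta_n$ converges in law to $\mu_{0,r^2C}$, which proves the ``if'' part of (a).

Conversely, if $X_n$ also converges in law, then each coordinate of $\theta_n$ is bounded, by tightness. It has only one limit point, since no probability measure on $\R$ is invariant under a nonzero translation.

For (b), let $l=\dim E$; the case $l=0$ is trivial. Use orthonormal affine coordinates on $E$. Let $\Sigma_n$ be the compression of $P_{A_n}$ to the direction space of $E$. These $l\times l$ matrices have an invertible limit. By polar decomposition and rotation invariance, $\pi_k(X_n)$ has the law of $\pi_k(\theta_n)+r_n\Sigma_n^{1/2}Y_n$, where $Y_n$ consists of $l$ coordinates of a uniform point of $S^{d_n-1}(\sqrt n)$. The density of $Y_n$ is proportional to
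\[
\bigl(1-\norm y^2/n\bigr)_+^{(d_n-l-2)/2}.
\]
This function tends to $e^{-\norm y^2/2}$ locally uniformly, and is at most $e^{-\norm y^2/4}$ for large $n$. The densities of $\pi_k(X_n)$ on $E$ therefore converge pointwise to the Gaussian density, and Scheff\'e's lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take a convergent subsequence. After passing to a further one, $r_n\to r$ and $P_{A_n}\to C$ weakly. Since $\dim A_n\ge n-\gamma_n$, Lemma \ref{lem:sphere} shows that $\theta_n\to m$ coordinatewise and that the limit is $\mu_{m,r^2C}$.

The direction space of $A_n$ contains $D\cap\R^n$ and is contained in $\{u^{(1)},\dots,u^{(\gamma_n)}\}^\perp$. The projections onto these two spaces converge strongly to $P_{H_0}$ and $P_H$, which gives \eqref{eq:interval}. As $\theta_n\perp D\cap\R^n$, the sequence $m$ annihilates $D$. Finally, if $z\in A\cap c_{00}$, then $z\in A_n$ for large $n$, and so $\theta_n=z-P_{A_n}z$. In that case $r_n\to1$ and $m=z-Cz$.
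\end{proof}

For the next result, put
\[
\tau_n=\sum_{i\le\gamma_n}\norm{u^{(i)}-(u^{(i)})_{(n)}}^2 .
\]
The argument involving $\tau_n$ is the usual stability argument for rectangular sections of an infinite matrix; compare \cite{AH}.

\begin{proposition}\label{prop:positive}
Suppose that $A\cap c_{00}$ is dense in $A$, or that $\limsup\tau_n<1$. Then $r_n\to1$, $P_{A_n}\to P_H$ strongly, and $\bar\sigma_n\to\mu_A$.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:dist}
\operatorname{dist}(x,A_n)\to0\qquad\text{for every }x\in A.
\end{equation}
Under the first hypothesis this follows from $A\cap\R^n\subset A_n$. Under the second, let $T_nx=(\inp{x}{u^{(i)}})_{i\le\gamma_n}$. The Gram matrix of the truncated vectors is the identity minus the Gram matrix of their tails, so it is at least $(1-\tau_n)I$. For large $n$, the map $T_n$ thus has a right inverse $T_n'$ with values in $\R^n$ and norm at most $(1-\tau_n)^{-1/2}$. The points $x_{(n)}+T_n'T_n(x-x_{(n)})$ lie in $A_n$ and converge to $x$.

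By \eqref{eq:dist}, $\limsup\norm{\theta_n}\le\norm a$. So the slices are eventually nonempty and $r_n\to1$. A weak limit point of $(\theta_n)$ satisfies every equation of $A$ and has norm at most $\norm a$, so it equals $a$. Each $h\in H$ is a limit of differences of points of $A_n$, so $P_{A_n}h\to h$. Also $P_{A_n}u^{(i)}=0$ once $\gamma_n\ge i$. Hence $P_{A_n}\to P_H$ strongly, and Lemma \ref{lem:sphere} finishes the proof.
\end{proof}

In particular, each frame has some schedule that gives the limit $\mu_A$: take the largest $\gamma_n\le\sqrt n$ for which $\tau_n\le1/2$. The constant $1$ in Proposition \ref{prop:positive} cannot be improved.

\begin{example}
Take a schedule with $\gamma_1=1$ and increments at most $1$. Let $n_j$ be the first $n$ with $\gamma_n=j$, and put
\[
u^{(i)}=\frac12e_{n_i}-\frac32\sum_{j\ge1}2^{-j}e_{n_{i+j}} .
\]
Then $\norm{u^{(i)}}^2=\frac14+\frac34=1$ and $\inp{u^{(i)}}{u^{(i+l)}}=2^{-l}(-\frac34+\frac34)=0$ for $l\ge1$. Let $A$ be the orthogonal complement of these vectors. We have
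\[
\tau_n=\frac34\sum_{l=0}^{\gamma_n-1}4^{-l}=1-4^{-\gamma_n}<1 .
\]
The equations of $A_n$ form an invertible triangular system in the variables $x_{n_j}$, $j\le\gamma_n$. Hence $x_1=0$ on every slice, although $x_1$ has variance $3/4$ under $\mu_A$. This is the familiar failure of finite sections for a Toeplitz operator of nonzero index \cite{GF}.
\end{example}

\begin{remark}\label{rem:finite}
Let $A$ have finite codimension and let $A_n=A\cap\R^n$. By Lemma \ref{lem:finite}, $A\cap c_{00}$ is dense in $A$ and Lemma \ref{lem:sphere}(b) applies for every $k$. So Theorem \ref{thm:alam} holds for all bounded Borel functions, even when the marginal is degenerate. Peterson and Sengupta indicate this extension after their Theorem 4.1 in \cite{PS}.
\end{remark}

\section{Imitating equations and rearranging a frame}\label{sec:frame}

The aim of this section is to construct the frame of Theorem \ref{thm:main}(b), and to reduce that theorem to the choice of a suitable sequence of finite systems of equations.

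\subsection{A frame that imitates many equations}
An \emph{equation} is a pair $(w,b)\in\ell^2\times\R$, standing for $\inp xw=b$; we call $w$ its normal. The equation is \emph{admissible} if $w\perp D$ and every point of $A\cap c_{00}$ satisfies it. Given a frame, we say that the index $i$ \emph{imitates $(w,b)$ up to $n$} if
\[
(u^{(i)})_{(n)}=\lambda w_{(n)}\quad\text{and}\quad p_i=\lambda b\qquad\text{for some }\lambda>0 .
\]
The equations $(u^{(i)},p_i)$ and $(w,b)$ then have the same solutions in $\R^n$.

Let $Z_n=P_K(\R^n+\R a)$ and $Z=\bigcup_nZ_n$. If $V\subset K$ is finite-dimensional, then $V+Z$ has at most countable algebraic dimension. Since $K$ is an infinite-dimensional Hilbert space, Baire's theorem gives $V+Z\ne K$.

\begin{lemma}\label{lem:imitate}
Let $V\subset K$ be a finite-dimensional subspace with $V\cap Z=\{0\}$, let $(w,b)$ be admissible, and let $n\in\N$. There is $y\in K\setminus(V+Z)$ such that $y\perp V$, $y_{(n)}=w_{(n)}$ and $\inp ay=b$.
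\end{lemma}

\begin{proof}
Define a linear functional on $Z_n$ by
\[
\phi\bigl(P_K(x+ta)\bigr)=\inp xw+tb,\qquad x\in\R^n,\ t\in\R .
\]
To see that it is well defined, suppose $x+ta\in H$. If $t=0$, then $x\in D$. If $t\neq0$, then $-x/t\in A\cap c_{00}$. In both cases the right side vanishes by admissibility.

Since $V\cap Z_n=\{0\}$, we can extend $\phi$ to $V+Z_n$ so that it vanishes on $V$. Let $y_0\in V+Z_n$ represent this extension. As $V+Z\neq K$, there is $y_1\in K\setminus(V+Z)$ orthogonal to $V+Z_n$. Then $y=y_0+y_1$ lies outside $V+Z$, is orthogonal to $V$, and satisfies $\inp{x+ta}{y}=\inp xw+tb$ for all $x\in\R^n$ and $t\in\R$.
\end{proof}

Let $M=H\ominus H_0$, and fix a countable dense $\Q$-linear subspace $M_\Q$ of $M$. Given a frame, let $W$ be the $\Q$-linear span of $M_\Q$ and the frame vectors. It is dense in $M\oplus K=H_0^\perp$. Define a countable set of admissible equations by
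\[
\cE=\begin{cases}\{(w,\inp zw):w\in W\}&\text{if }z\in A\cap c_{00},\\ W\times\Q&\text{if }A\cap c_{00}=\emptyset.\end{cases}
\]
In both cases $\cE$ contains the trivial equation $(0,0)$.

\begin{proposition}\label{prop:frame}
There are a frame and a partition $\N=\cI_0\cup\cI_1\cup\cI_2\cup\cI_3$ such that:
\begin{enumerate}[(a)]
\item for every equation in $\cE$ and every $n$, each of the four classes contains infinitely many indices that imitate the equation up to $n$;
\item no nonzero finite linear combination of frame vectors lies in $Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
A \emph{task} consists of a vector $v\in M_\Q$, a finitely supported rational sequence $(c_i)$, a rational $b$, a dimension $n$, and one of the four classes. List the tasks in a sequence in which each occurs infinitely often. Also fix a sequence $(x_j)$ in $K$ all of whose tails are dense.

We choose the $u^{(i)}$ in turn. At each step $V$ is the span of the earlier vectors, and the new vector will be a unit vector in $K\setminus(V+Z)$ orthogonal to $V$. This preserves the condition $V\cap Z=\{0\}$, and so gives (b).

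At step $2j-1$, choose $y\in K\setminus(V+Z)$ with $\norm{y-x_j}<1/j$. Let $u^{(2j-1)}$ be the normalized component of $y$ orthogonal to $V$, and put the index in $\cI_0$. These steps make the system complete in $K$.

At step $2j$, consider the $j$th task. If $c_i=0$ for all $i\ge2j$, then $w=v+\sum_ic_iu^{(i)}$ is already defined. Apply Lemma \ref{lem:imitate} to $(w,b)$ and $n$, with $b$ replaced by $\inp zw$ if there is $z\in A\cap c_{00}$. Set $u^{(2j)}=y/\norm y$ and put the index in the class named by the task. If instead $c_i\neq0$ for some $i\ge2j$, do the same with the equation $(0,0)$. Every task is carried out at all but finitely many of its occurrences, which gives (a).
\end{proof}

This frame and this partition are fixed for the rest of the paper. The symbols $u^{(i)}$ and $p_i$ keep their meaning. A rearrangement is a list containing each index once, and $A_n$ is then defined by the first $\gamma_n$ indices of the list.

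\subsection{Passing from one system to the next}
For a finite set $\cS\subset\cE$ and a finite set $U\subset\N$, let $[\cS;U]$ be the set of solutions in $\ell^2$ of the equations in $\cS$ together with the equations $(u^{(i)},p_i)$, $i\in U$. Write $[\cS]=[\cS;\emptyset]$. Let $J(\cS)$ be the finite set of indices $i$ for which some normal in $\cS$ is not orthogonal to $u^{(i)}$. Let $Q_U$ be the projection onto the span of the $u^{(i)}$, $i\in U$.

If $[\cS]\ne\emptyset$ and $U\cap J(\cS)=\emptyset$, then the two groups of normals are orthogonal. Hence $[\cS;U]\neq\emptyset$ and
\begin{equation}\label{eq:product}
\theta([\cS;U])=\theta([\cS])+Q_Ua,\qquad P_{[\cS;U]}=P_{[\cS]}-Q_U .
\end{equation}

\begin{definition}
A \emph{model} for $(m,C)$ is a sequence of finite sets $\cS_1,\cS_2,\ldots\subset\cE$ with the following properties, where $\cS_s^+=\cS_s\cup\cS_{s+1}$.
\begin{enumerate}[(M1)]
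\item The sets $J(\cS_s)$ are disjoint from $\cI_0$, and each index lies in only finitely many of them.
\item Each $[\cS_s^+]$ is nonempty, and the distances from $\theta([\cS_s^+])$ to $\theta([\cS_s])$ and to $\theta([\cS_{s+1}])$ are bounded in $s$.
\item Both $P_{[\cS_s]}$ and $P_{[\cS_s^+]}$ converge weakly to $C+P_K$, and $\theta([\cS_s])\to m-a$ coordinatewise.
\end{enumerate}
\end{definition}

We have no control over an imitation just after it expires. The conditions on $\cS_s^+$ deal with this: they allow us to impose $\cS_{s+1}$ before $\cS_s$ expires, and to trap the slices between two affine subspaces with nearly the same Gaussian measure.

\begin{proposition}\label{prop:rearrange}
If $(m,C)$ has a model, then for every schedule there is a rearrangement for which $r_n\to1$ and $\bar\sigma_n\to\mu_{m,C}$.
\end{proposition}

\begin{proof}
Put $\cS_0=\emptyset$, $F_0=\emptyset$ and
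\begin{equation}\label{eq:F}
F_s=\{i\le s: i\notin J(\cS_{s'})\text{ for all }s'\ge s-1\},\qquad s\ge1.
\end{equation}
By (M1), these sets increase to $\N$.

\emph{Step 1: the list.} We construct integers $1=t_1<t_2<\cdots$ and consecutive blocks $\Lambda_0,\Lambda_1,\dots$ of the list. The set $U_s=\Lambda_0\cup\dots\cup\Lambda_{s-1}$ will have $\gamma(t_s)$ elements and will lie in $\cI_0\cup F_{s-1}$. Let $\Lambda_0$ consist of any $\gamma(1)$ elements of $\cI_0$.

Suppose $t_s$ and $U_s$ are known. The set $U_s\cup F_{s+1}$ lies in $\cI_0\cup F_{s+1}$, so it is disjoint from $J(\cS_s^+)$. Hence
\[
L_s=[\cS_s^+;U_s\cup F_{s+1}]
\]
is nonempty and of finite codimension. By Lemma \ref{lem:finite}, we can choose $t_{s+1}>t_s$ so large that $L_s'=L_s\cap\R^{t_{s+1}}$ is nonempty and
\begin{gather}
\norm{\theta(L_s')-\theta(L_s)}\le1,\qquad \max_{j\le s}\norm{(P_{L_s'}-P_{L_s})e_j}\le1/s,\label{eq:close}\\
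\pi_s(L_s')=\pi_s(L_s),\label{eq:onto}\\
t_{s+1}\ge s\bigl(\norm{\theta(L_s)}+1\bigr)^2,\qquad \gamma(t_{s+1})\ge\gamma(t_s)+|\cS_s|+s.\label{eq:room}
\end{gather}
Condition \eqref{eq:onto} will be needed only for Theorem \ref{thm:criterion}(b). Next choose $N_s\ge t_{s+1}$ with
\begin{equation}\label{eq:horizon}
\gamma(N_s)\ge\gamma(t_{s+1})+|\cS_{s+1}| .
\end{equation}
The block $\Lambda_s$ has length $\gamma(t_{s+1})-\gamma(t_s)$. It consists of, in this order:
\begin{enumerate}[(1)]
\item for each equation of $\cS_s$, an index imitating it up to $N_s$;
\item the elements of $F_s\setminus U_s$;
\item enough indices imitating $(0,0)$ up to $N_s$ to fill the block.
\end{enumerate}
There is room for (1) and (2) by \eqref{eq:room}. By Proposition \ref{prop:frame}, the indices in (1) and (3) can be taken to be distinct elements of $\cI_0\setminus(U_s\cup F_s)$. This completes the induction. Since $F_s\subset U_{s+1}$, the list contains every index exactly once.

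\emph{Step 2: two inclusions.} Let $t_{s+1}\le n<t_{s+2}$. The indices defining $A_n$ are those in $U_s\cup\Lambda_s$, followed by an initial part of $\Lambda_{s+1}$. We claim that
\begin{equation}\label{eq:sandwich}
L_s'\subset A_n\subset G_n,\qquad\text{where}\quad
G_n=\begin{cases}[\cS_s;F_s]&\text{if }n\le N_s,\\ [\cS_{s+1};F_s]&\text{if }n>N_s.\end{cases}
\end{equation}
A point of $L_s'$ satisfies the equations indexed by $U_s$. It satisfies those of type (2) in $\Lambda_s$ and $\Lambda_{s+1}$, because their indices lie in $F_{s+1}$. It lies in $\R^{t_{s+1}}$, and $t_{s+1}\le\min(N_s,N_{s+1})$. On that space, each remaining equation of the two blocks is trivial or equivalent to an equation of $\cS_s^+$. This proves the first inclusion.

For the second, note that all indices of $F_s$ have been imposed. If $n\le N_s$, the imitations of $\cS_s$ in $\Lambda_s$ are valid on $\R^n$. If $n>N_s$, then by \eqref{eq:horizon} all the imitations of $\cS_{s+1}$ in $\Lambda_{s+1}$ have been imposed. They are valid on $\R^n$, since $n<t_{s+2}\le N_{s+1}$. This proves \eqref{eq:sandwich}.

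\emph{Step 3: the limit.} Let $n\to\infty$, so that $s\to\infty$. Both $Q_{F_s}$ and $Q_{U_s\cup F_{s+1}}$ converge strongly to $P_K$, and $P_Ka=a$. By \eqref{eq:product}, \eqref{eq:close} and (M3), both $P_{L_s'}$ and $P_{G_n}$ converge weakly to $C$, and $\theta(G_n)\to m$ coordinatewise. By \eqref{eq:product}, \eqref{eq:close} and (M2), the distances $\norm{\theta(L_s')-\theta(G_n)}$ are bounded. Lemma \ref{lem:sandwich} now gives $P_{A_n}\to C$ weakly and $\theta_n\to m$ coordinatewise. Finally, by \eqref{eq:close} and \eqref{eq:room},
\[
\norm{\theta_n}^2\le\norm{\theta(L_s')}^2\le t_{s+1}/s\le n/s .
\]
So the slices are eventually nonempty and $r_n\to1$. Lemma \ref{lem:sphere} completes the proof.
\end{proof}

\section{Prescribing the limit}\label{sec:prescribe}

In this section we construct a model for every pair in $\cP(A)$, and then deduce the main theorems.

\subsection{Prescribing the covariance}
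An equation with normal $v+u^{(i)}$, where $v\in M$, acts as an observation of $\inp xv$ with noise $\inp{x}{u^{(i)}}$. We reduce the covariance by many such observations, each of small weight. They can then be replaced a few at a time without affecting the limit.

\begin{lemma}\label{lem:cov}
Let $P_{H_0}\le C\le P_H$. There are finite sets $W_s$ of vectors of the form $v+u^{(i)}$, with $v\in M_\Q$ and $i\in\cI_1$, such that each index occurs in only finitely many $W_s$, and the projections onto $W_s^\perp$ and onto $(W_s\cup W_{s+1})^\perp$ both converge weakly to $C+P_K$.
\end{lemma}

\begin{proof}
Let $B=P_H-C$. Then $0\le B\le P_M$ and $C+P_K=I-B$. The operators
\[
R_q=\sum_{j=1}^q\sum_{l=1}^q(B^{j/2}e_l)\otimes(B^{j/2}e_l)=\sum_{j=1}^qB^{j/2}\pi_qB^{j/2}
\]
increase with $q$, so $(I+R_q)^{-1}$ decreases to a strong limit $T$. We claim that
\begin{equation}\label{eq:T}
T=I-B .
\end{equation}
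The functions $(1+t+\dots+t^l)^{-1}$ decrease to $1-t$ on $[0,1]$. Since $R_q\le B+\dots+B^q$, this gives $T\ge I-B$. For the reverse inequality, keep only the terms $j\le l$ in the second expression for $R_q$ and let $q\to\infty$. This gives $T\le(I+B+\dots+B^l)^{-1}$ for every $l$, and \eqref{eq:T} follows from the spectral theorem.

Each vector $B^{j/2}e_l$ lies in $M$. We can therefore choose $v_{q,\alpha}\in M_\Q$, for $1\le\alpha\le q^2$, such that
\[
\Bigl\lVert\sum_\alpha v_{q,\alpha}\otimes v_{q,\alpha}-\frac{R_q}{q\log2}\Bigr\rVert\le2^{-q}.
\]
Choose distinct indices $i(q,\alpha)\in\cI_1$, and put
\[
W_s=\{v_{q,\alpha}+u^{(i(q,\alpha))}:s\le q<2s,\ 1\le\alpha\le q^2\}.
\]
The index $i(q,\alpha)$ occurs only for $s\le q$. The set $W_s\cup W_{s+1}$ has the same form, with $s\le q<2s+2$.

Consider either of these two sets. Write its elements as the columns of $X+Y$, where the columns of $X$ are the $v_{q,\alpha}$ and those of $Y$ are the corresponding frame vectors. The sum of $1/(q\log2)$ over the relevant $q$ tends to $1$ as $s\to\infty$. Hence there are $\varepsilon_s\to0$ with
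\[
(1-\varepsilon_s)(I+R_s)\le I+XX^*\le(1+\varepsilon_s)(I+R_{2s+1}).
\]
Taking inverses and using \eqref{eq:T}, we get $(I+XX^*)^{-1}\to I-B$ weakly.

Since $Y^*Y=I$ and $X^*Y=0$, the projection onto the span of the set is
\[
\Pi=(X+Y)(I+X^*X)^{-1}(X+Y)^*.
\]
It follows that
\[
P_H\Pi P_H=X(I+X^*X)^{-1}X^*=I-(I+XX^*)^{-1}\to B\quad\text{weakly}.
\]
For each fixed $i$ we have $\Pi u^{(i)}=0$ when $s$ is large, so $\Pi P_K\to0$ strongly. As $\Pi$ is self-adjoint, we conclude that $\Pi\to B$ weakly. Thus $I-\Pi\to C+P_K$ weakly.
\end{proof}

\subsection{Prescribing the mean}
When $A\cap c_{00}=\emptyset$, the mean need not lie in $\ell^2$, and the centers may have to be unbounded. We move them along a path in small steps.

\begin{lemma}\label{lem:path}
Let $g\in\R^\N$ annihilate $D$. There are finite rational combinations $g_1,g_2,\dots$ of the vectors $u^{(i)}$, $i\in\cI_2$, such that each index occurs in only finitely many of them, $g_s\to g$ coordinatewise, and
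\begin{equation}\label{eq:steps}
\norm{g_{s+1}-g_s}\le1,\qquad|\inp{g_{s+1}}{g_{s+1}-g_s}|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
The orthogonal complement of $\pi_k(H_0^\perp)$ in $\R^k$ is $H_0\cap\R^k=D\cap\R^k$. Hence $g_{(k)}\in\pi_k(H_0^\perp)$. Since $W$ is dense in $H_0^\perp$, there is $w\in W$ with $\norm{(w-g)_{(k)}}<1/k$. By Proposition \ref{prop:frame}, $w_{(k)}$ is a multiple of $(u^{(i)})_{(k)}$ for infinitely many $i\in\cI_2$. So we can choose distinct $i_k\in\cI_2$ and rational $c_k$ such that $h_k=c_ku^{(i_k)}$ satisfies $\norm{(h_k-g)_{(k)}}<1/k$.

The same inequality holds at every point of the segment from $h_k$ to $h_{k+1}$. Divide each segment into finitely many equal steps, short enough for \eqref{eq:steps} to hold, and let $(g_s)$ list the division points in order.
\end{proof}

\begin{proposition}\label{prop:model}
Every $(m,C)\in\cP(A)$ has a model.
\end{proposition}

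\begin{proof}
Take the sets $W_s$ from Lemma \ref{lem:cov}.

Suppose first that $z\in A\cap c_{00}$, and let $\cS_s=\{(w,\inp zw):w\in W_s\}$. Condition (M1) and the convergence of the projections follow from Lemma \ref{lem:cov}. The point $z$ satisfies all these equations, so every center in (M2) has norm at most $\norm z$. Finally,
\[
\theta([\cS_s])=z-P_{[\cS_s]}z\to z-Cz-P_Kz=m-a\quad\text{weakly}.
\]

Now suppose that $A\cap c_{00}=\emptyset$. Apply Lemma \ref{lem:path} to $g=m-a$, which annihilates $D$. Choose distinct indices $j_s\in\cI_3$, and put
\[
y_s=g_s+u^{(j_s)},\qquad\cS_s=\{(w,0):w\in W_s\}\cup\{(y_s,\norm{y_s}^2)\}.
\]
The number $\norm{y_s}^2=\norm{g_s}^2+1$ is rational, so $\cS_s\subset\cE$. Condition (M1) holds by construction.

Every $y_s$ is orthogonal to every $W_{s'}$. Therefore $\theta([\cS_s])=y_s$, and this tends to $m-a$ coordinatewise because $u^{(j_s)}\to0$ weakly. The projections $P_{[\cS_s]}$ and $P_{[\cS_s^+]}$ are obtained from those in Lemma \ref{lem:cov} by subtracting the projection onto the span of $y_s$, or of $y_s$ and $y_{s+1}$. The subtracted projections tend strongly to zero, since the smallest frame index occurring in $y_s$ tends to infinity. This proves (M3).

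For (M2), consider
\[
x_s=y_s+\bigl(1+\inp{g_{s+1}}{g_{s+1}-g_s}\bigr)u^{(j_{s+1})}.
\]
This point is orthogonal to $W_s\cup W_{s+1}$, and
\[
\inp{x_s}{y_s}=\norm{y_s}^2,\qquad\inp{x_s}{y_{s+1}}=1+\norm{g_{s+1}}^2=\norm{y_{s+1}}^2 .
\]
Thus $x_s\in[\cS_s^+]$. By \eqref{eq:steps}, $x_s$ is within distance $3$ of both $y_s$ and $y_{s+1}$. By \eqref{eq:pythagoras}, the same is true of $\theta([\cS_s^+])$.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Part (b) follows from Propositions \ref{prop:rearrange} and \ref{prop:model}.

For (c), take a model $(\cS_s)$ for $(m,C)$, and define $F_s$ by \eqref{eq:F}. Call an affine subspace $L$ \emph{$k$-good} if the first $k$ coordinates of $\theta(L)-m$, and the entries $\inp{(P_L-C)e_i}{e_j}$ with $i,j\le k$, are all less than $1/k$ in absolute value. We prove the following statement.
\begin{quote}
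Given $k$, any finite list $U$ of distinct indices can be extended to a list of length $\gamma_n$, for some $n>k$, that contains $1,\dots,k$ and for which $A_n$ is $k$-good, $S_{A_n}\ne\emptyset$ and $|r_n-r|<1/k$.
\end{quote}
Applying this successively for $k=1,2,\dots$ gives a rearrangement, and Lemma \ref{lem:sphere} then gives (c).

By \eqref{eq:product} and (M3), we can fix $s$ such that $F_s\supset U\cup\{1,\dots,k\}$ and $L=[\cS_s;F_s]$ is $k$-good. By Lemma \ref{lem:finite}, $L'=L\cap\R^n$ is $k$-good for large $n$, and $\theta(L')$ stays bounded.

The dimension of $\pi_n(H_0^\perp)$ tends to infinity, because $\pi_n$ is eventually injective on each finite-dimensional subspace of $K$. For large $n$, the space $\pi_n(H_0^\perp)$ therefore contains a unit vector $w$ that lies in the direction space of $L$ and has $w_{(k)}=0$. Indeed, these requirements amount to a fixed finite number of linear conditions. Cutting $L'$ by the equation $(w,b)$ gives a subspace with center $\theta(L')+bw$ and projection $P_{L'}-w\otimes w$, so it is still $k$-good. For large $n$ we can choose $b$ so that
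\[
1-\bigl(\norm{\theta(L')}^2+b^2\bigr)/n
\]
is positive and its square root differs from $r$ by less than $1/k$. Fix such an $n>k$ with $|F_s|+|\cS_s|<\gamma_n<n$.

Since $P_{L'}w\neq0$, the center and projection of the intersection depend continuously on the equation near $(w,b)$. Also $\pi_n(W)$ is dense in $\pi_n(H_0^\perp)$. We may thus replace $(w,b)$ by $(w'_{(n)},b')$, for some $(w',b')\in W\times\Q=\cE$, and keep all the strict inequalities. Now append to $U$ the remaining elements of $F_s$. Then append new indices imitating, up to $n$, the equations of $\cS_s$ and the equation $(w',b')$. Fill the list to length $\gamma_n$ with new indices imitating $(0,0)$ up to $n$. The resulting $A_n$ is $L'$ cut by $(w',b')$, as required.
\end{proof}

\begin{remark}
In (c), the subsequence cannot in general be replaced by the whole sequence. Suppose that $D\ne\{0\}$, that $\gamma_{2n}=\gamma_n$ infinitely often, and that $\bar\sigma_n\to\nu$. By the proof of (a), the variance of $\nu$ along a unit vector of $D$ is $r^2$ for every limit point $r$ of $(r_n)$. So $r_n$ converges. Whenever $\gamma_{2n}=\gamma_n$ we have $A_n\subset A_{2n}$, and hence $1-r_{2n}^2\le(1-r_n^2)/2$. This forces $r=1$.
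\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
(a) Density is sufficient by Proposition \ref{prop:positive}. Suppose it fails. If there is $z\in A\cap c_{00}$, then $H_0\ne H$, and we take the pair $(z-P_{H_0}z,P_{H_0})$. If $A\cap c_{00}=\emptyset$, then $a\neq0$, and we take the pair $(0,P_H)$. In both cases the pair lies in $\cP(A)$ and differs from $(a,P_H)$. Theorem \ref{thm:main}(b) gives a frame for which the slices converge to a measure other than $\mu_A$.

(b) Suppose the marginal has full support, that is, the $k\times k$ corner of $P_H$ is invertible. By Proposition \ref{prop:positive}, the same is true of $P_{A_n}$ for large $n$. Hence $\pi_k(A_n)=\R^k$, and Lemma \ref{lem:sphere}(b) applies.

Suppose instead that the marginal is degenerate. Then there is a nonzero $v\in K\cap\R^k$. The empty systems $\cS_s=\emptyset$ form a model for $(a,P_H)$; take the rearrangement built from it in the proof of Proposition \ref{prop:rearrange}. Since $v=P_Kv\in Z$, Proposition \ref{prop:frame}(b) shows that $v$ is not a finite combination of frame vectors. So $x\mapsto\inp xv$ is not constant on $L_s$. By \eqref{eq:onto} and \eqref{eq:sandwich}, it is not constant on $A_n$ for large $n$.

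Let $f$ be the indicator function of $\{x\in\R^k:\inp xv=\inp av\}$. For large $n$ the sphere $S_{A_n}$ has positive radius and dimension, so its intersection with a hyperplane of $A_n$ has measure zero. Therefore
\[
\int_{S_{A_n}}f\,d\bar\sigma_n=0\quad\text{for all large }n,\qquad\text{while}\qquad\int f\,d\mu_A=1 .\qedhere
\]
\end{proof}

\appendix
\section{Some results on affine subspaces}\label{app}

The first lemma is known; see \cite[Proposition 5.1]{HS} and compare \cite[Lemma A.1]{A}. We include the short proof.

\begin{lemma}\label{lem:finite}
Let $L\subset\ell^2$ be a nonempty closed affine subspace of finite codimension. Then $L\cap c_{00}$ is dense in $L$. The sets $L\cap\R^n$ are eventually nonempty, $P_{L\cap\R^n}\to P_L$ strongly, and $\theta(L\cap\R^n)\to\theta(L)$ in norm. For each $k$, we have $\pi_k(L\cap\R^n)=\pi_k(L)$ for all large $n$.
\end{lemma}

\begin{proof}
Write $L=T^{-1}(b)$ with $T\colon\ell^2\to\R^l$ bounded and onto. The subspace $T(c_{00})$ is dense in $\R^l$, so it equals $\R^l$. Thus $T$ has a linear right inverse $T'$ with values in $c_{00}$. For $x\in L$, the points $x_{(n)}+T'T(x-x_{(n)})$ lie in $L\cap c_{00}$ and converge to $x$.

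The direction spaces of the sets $L\cap\R^n$ therefore increase to a dense subspace of $L-L$, which gives the convergence of the projections. For a fixed $z\in L\cap c_{00}$ and large $n$,
\[
\theta(L\cap\R^n)=z-P_{L\cap\R^n}z\to z-P_Lz=\theta(L).
\]
Finally, the affine subspaces $\pi_k(L\cap\R^n)$ of $\R^k$ increase, so they are eventually constant. Their union is dense in $\pi_k(L)$, so they eventually equal it.
\end{proof}

Let $L\subset G$ be nonempty closed affine subspaces. Every $x\in G$ satisfies $\norm x^2=\norm{\theta(G)}^2+\norm{x-\theta(G)}^2$. Since $\theta(L)$ has the least norm in $L$, it follows that
\begin{equation}\label{eq:pythagoras}
\norm{\theta(L)-\theta(G)}\le\norm{x-\theta(G)}\qquad\text{for all }x\in L .
\end{equation}

In the last lemma, the centers themselves are allowed to be unbounded.

\begin{lemma}\label{lem:sandwich}
Let $L_n\subset A_n\subset G_n$ be nonempty closed affine subspaces of $\ell^2$. Suppose that $P_{L_n}$ and $P_{G_n}$ both converge weakly to $C$, that $\theta(G_n)\to m$ coordinatewise, and that $\norm{\theta(L_n)-\theta(G_n)}$ is bounded. Then $P_{A_n}\to C$ weakly and $\theta(A_n)\to m$ coordinatewise.
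\end{lemma}

\begin{proof}
The first assertion follows from $P_{L_n}\le P_{A_n}\le P_{G_n}$. The vectors $\delta_n=\theta(A_n)-\theta(G_n)$ are bounded, by \eqref{eq:pythagoras} applied to $A_n\subset G_n$ with $x=\theta(L_n)$. Each $\delta_n$ lies in the direction space of $G_n$ and is orthogonal to that of $L_n$. It is therefore fixed by the projection $P_{G_n}-P_{L_n}$. Hence, for each $j$,
\[
|\inp{\delta_n}{e_j}|\le\norm{\delta_n}\,\inp{(P_{G_n}-P_{L_n})e_j}{e_j}^{1/2}\to0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} B. Adcock and A. C. Hansen, \emph{Stable reconstructions in Hilbert spaces and the resolution of the Gibbs phenomenon}, Appl. Comput. Harmon. Anal. \textbf{32} (2012), 357--388. arXiv:1011.6625.

\bibitem{A} I. Alam, \emph{Limiting spherical integrals of bounded continuous functions}, arXiv:1909.11075 (2019).

\bibitem{DF} P. Diaconis and D. Freedman, \emph{A dozen de Finetti-style results in search of a theory}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23} (1987), 397--423.

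\bibitem{DD} S. Du and N. Du, \emph{On the two mutually independent factors that determine the convergence of least-squares projection method}, preprint (2014).

\bibitem{GF} I. C. Gohberg and I. A. Fel'dman, \emph{Convolution equations and projection methods for their solution}, Transl. Math. Monogr., vol. 41, Amer. Math. Soc., 1974.

\bibitem{Ha} P. R. Halmos, \emph{Normal dilations and extensions of operators}, Summa Brasil. Math. \textbf{2} (1950), 125--134.

\bibitem{HS} I. Holmes and A. N. Sengupta, \emph{A Gaussian Radon transform for Banach spaces}, J. Funct. Anal. \textbf{263} (2012), 3689--3706. arXiv:1208.5743.

\bibitem{OS} H. Owhadi and C. Scovel, \emph{Conditioning Gaussian measure on Hilbert space}, arXiv:1506.04208 (2015).

\bibitem{PS} A. Peterson and A. N. Sengupta, \emph{The Gaussian limit for high-dimensional spherical means}, J. Funct. Anal. \textbf{276} (2019), 815--866. arXiv:1903.07555.

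\bibitem{PS2} A. Peterson and A. N. Sengupta, \emph{Limiting means for spherical slices}, arXiv:1903.07693 (2019).

\bibitem{Se} T. I. Seidman, \emph{Nonconvergence results for the application of least-squares estimation to ill-posed problems}, J. Optim. Theory Appl. \textbf{30} (1980), 535--547.

\bibitem{S} A. N. Sengupta, \emph{The Gaussian Radon transform as a limit of spherical transforms}, J. Funct. Anal. \textbf{271} (2016), 3242--3268.

\end{thebibliography}

\end{document}
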